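# Stochastic Bounded Confidence Opinion Dynamics: How Far Apart Can $n$ Agents Drift?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bounded confidence dynamics, neighbors in a social graph average their noisy opinions with a probability that decays with their disagreement. Finite-time bounds on opinion differences are available for two agents and for a bistar graph. We determine, up to logarithmic factors, how large these differences can be in a society of $n$ agents. Assume mutual influence, sub-Gaussian noise, an initial consensus, an interaction rate bounded below across every cut, and an influence probability at least of order $x^{-(2-\delta)}$ at disagreement $x$, where $0<\delta\le2$. Then, at all times, the expected spread of opinions is at most $n$ times a power of $\log n$, and it is $\mathcal O((\log n)^{2/\delta})$ on expanders. The linear order is attained. Take any nonincreasing influence function that is constant up to some radius, smaller beyond it, and at least of order $1/x$. We construct a bounded, skewed, zero-mean noise and periodic interaction rates under which opposite faces of a $d$-dimensional grid drift apart by order $n^{1/d}$. With the same noise and rates, linear averaging keeps all mean square differences bounded when $d\ge3$.

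## I. Introduction

A society can contain deep disagreement even when every conversation in it ends in compromise or changes nothing. Models of opinion dynamics let us ask how much of this disagreement is explained by small individual fluctuations, and how it grows with the size of the society.

Two families of models dominate the subject. In linear dynamics [1], agents average their opinions with those of their neighbors in a graph. In bounded confidence dynamics [2], [3], they average only with agents whose opinions are close to their own. Baccelli, Chatterjee and Vishwanath [4] combined the two in the stochastic bounded confidence (SBC) dynamics. There, opinions are perturbed by noise, and two neighbors who differ by $x$ compromise with probability $G(x)$. They gave conditions for stability, meaning convergence in distribution of the opinion differences. For two agents, the boundary lies at the decay rate $G(x)\approx x^{-2}$.

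Stability does not say how large the differences are. Sushmitha Shree, Kishore, Chatterjee and Jagannathan [5] raised this question. They showed that the difference between two agents stays below $t^{1/2-\beta}$ with high probability, and they proposed general social graphs as the next problem. A sequel [6] treats a bistar graph with one-way influence, for bounded noise and part of the stable range. In continuous time, related steady states are studied in [7], and Brownian motion with position-dependent resetting is studied in [8].

For linear dynamics, the dependence on the network is much better understood [9]–[12]. Differences are controlled by the square root of the effective resistance. In particular, Kraizberg [12] proved that dynamic averaging has expected spread $\mathcal O(\sqrt n)$ on connected regular graphs of fixed degree, and $\mathcal O(\log n)$ on the two-dimensional torus. SBC interactions are symmetric, attractive and conservative, so one might expect stable SBC dynamics to obey similar bounds.

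We show that they do not. Bounded confidence can convert zero-mean noise into a systematic gradient of opinion, which accumulates across the network. This gives a spread of order $n$ on a path and $n^{1/d}$ on a $d$-dimensional grid. We also prove upper bounds that hold on every connected graph, at every time, and for every decay exponent below $2$. Together, these results identify the worst-case spread as $n$, up to logarithmic factors.

Sec. II describes the model, and Sec. III presents the main result. Sec. IV states the three theorems behind it and outlines their proofs. Complete proofs are in the Appendix.

## II. Stochastic Bounded Confidence Opinion Dynamics

We use the model with mutual influence described in [5]. The social graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n\ge2$ agents. In each time slot a random matching of $\mathcal G$ is drawn, independently of the past and from a fixed distribution. An edge $e$ belongs to it with probability $p_e>0$. In particular, $\sum_{e\ni u}p_e\le1$ for every agent $u$.

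Orient the edges, and write $\nabla_e x=x_v-x_u$ for $e=(u,v)$. At time $t$, each matched edge $e$ is accepted independently with probability $G_e(|\nabla_eX(t)|)$, where $G_e:[0,\infty)\to[0,1]$ is its influence function. If $u$ and $v$ are joined by an accepted edge, then
$$X_u(t+1)=\frac{X_u(t)+X_v(t)}2+\xi_u(t),$$
and likewise for $v$. Every other agent updates as $X_u(t+1)=X_u(t)+\xi_u(t)$. The noise variables have mean zero, are i.i.d. in time, and are independent of each other and of the remaining randomness.

Throughout, $X(0)=0$. We study the *spread*
$$D(t)=\operatorname{osc}X(t),\qquad \operatorname{osc}x:=\max_ux_u-\min_ux_u .$$
Let $p(\partial S)$ be the sum of $p_e$ over the edges leaving $S$. The network enters our bounds through its minimum cut and its Cheeger constant,
$$\kappa=\min_{\emptyset\ne S\ne\mathcal V}p(\partial S),\qquad h=\min_{1\le|S|\le n/2}\frac{p(\partial S)}{|S|}.$$
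Both lie in $(0,1]$. By *expanders* we mean networks with $h$ bounded below.

Averaging across $e$ lowers $\|x\|^2$ by $(\nabla_ex)^2/2$. Define the *dissipation*
$$\mathcal D_e(x)=\tfrac12\,p_eG_e(|\nabla_ex|)(\nabla_ex)^2,\qquad \mathcal D=\sum_e\mathcal D_e .$$
Summing over time gives the energy balance
$$\mathbb E\|X(T)\|^2+\sum_{t<T}\mathbb E\,\mathcal D(X(t))=\sum_{t<T}\mathbb E\|\xi(t)\|^2. \tag{1}$$

## III. Main Result and Discussion

We make two assumptions.

**(A1)** For some $b\in(0,1]$ and $\delta\in(0,2]$, we have $G_e(x)\ge b(1+x)^{-(2-\delta)}$ for all $e$ and $x$.

**(A2)** The noise is sub-Gaussian: $\mathbb E\exp(\lambda\xi_u(t))\le\exp(\lambda^2\sigma^2/2)$ for all $u$, $t$ and $\lambda\in\mathbb R$.

For a nonincreasing influence function, (A1) is the condition $G(x)\gtrsim x^{-(2-\delta)}$ of [5]. Our upper bounds need neither monotone influence functions nor symmetric noise. Our lower bound concerns the following class.

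**Definition 1.** A nonincreasing influence function $G$ has *confidence radius* $r>0$ if $G(x)=G(0)$ for $x\le r$ and $G(x)<G(0)$ for $x>r$.

One example is $\min\{1,r/x\}$. Another is the classical threshold rule with some residual openness, in which $G=1$ on $[0,r]$ and $G=b<1$ beyond $r$.

**Proposition 1.** *Consider an SBC dynamics satisfying (A1) and (A2). Let $c_0>0$, and let $C$ denote a constant depending only on $b,\delta,\sigma$ and $c_0$.*

*(i) On every network with $\kappa\ge c_0$,*
$$\sup_t\mathbb ED(t)\le C\,n(\log n)^{2/\min\{\delta,1\}}.$$

*(ii) On every network with $h\ge c_0$,*
$$\sup_t\mathbb ED(t)\le C(\log n)^{2/\delta}.$$

*(iii) Conversely, let $d\ge1$, and let all edges share an influence function $G$ that has a confidence radius and satisfies $G(x)\ge b/(1+x)$. There exist a bounded zero-mean noise distribution common to all agents, periodic interaction probabilities, and constants $c_1,c_2>0$, none depending on $L$, such that on the grid $\{1,\dots,L\}^d$,*
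$$c_1L\le\limsup_{t\to\infty}\mathbb ED(t)\le c_2L(\log L)^2$$
*for all large $L$ divisible by $3$.*

The threshold rule with residual openness satisfies (A1) for every $\delta$. Hence (iii) with $d=1$ shows that the power of $n$ in (i) cannot be lowered, for any $\delta$.

To appreciate (iii), compare it with the linear dynamics $G\equiv1$. For that dynamics,
$$\mathbb E(X_u(t)-X_v(t))^2\le\sigma^2\Big(R_{uv}+\frac1{\min_ep_e}\Big), \tag{2}$$
where $R_{uv}$ is the effective resistance for the conductances $p_e$. This is a version of the estimates in [11], [12], and Appendix G gives the short proof. On the grid, the right side is $\mathcal O(L)$ for $d=1$, $\mathcal O(\log L)$ for $d=2$, and $\mathcal O(1)$ for $d\ge3$. Yet (iii) applies to influence functions that are uniformly as close to $1$ as we like. An arbitrarily slight reluctance to accept distant opinions can therefore turn bounded differences into differences proportional to the diameter of the network.

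The noise in (iii) is skewed, which cannot be detected in a two-agent system. All agents have the same noise distribution, so every difference $\xi_u-\xi_v$ is symmetric, as [5] assumes.

## IV. Proof Outline

We first bound the spread in terms of $h$. A different Lyapunov function then handles poorly connected networks, and a construction supplies the lower bound. In Theorems 1 and 2 and their proofs, $c$ and $C$ denote positive constants that depend only on $b,\delta$ and $\sigma$.

### A. Well-Connected Networks: A First Step

**Theorem 1.** *Assume (A1) and (A2). For all $t\ge0$ and $s\ge\log(n/h)$,*
$$\mathbb P\Big(D(t)\ge C\Big[\frac sh+\Big(\frac{s^2}h\Big)^{1/\delta}\Big]\Big)\le \mathrm e^{-s}.$$

Integrating this tail gives Proposition 1(ii). For two agents, the theorem gives $\mathbb P(D(t)\ge k)\le C\exp(-ck^{\delta/2})$ uniformly in time, which strengthens the bound of [5]. The exponent $\delta/2$ agrees with the one found for hitting times in [8, Theorem 2].

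The proof follows a high moment of the centered opinions, in three steps. First, we bound the increase caused by noise. Second, we apply the Cheeger constant to level sets of the opinions. This shows that extreme agents carry enough edges with large disagreement to cancel that increase. Third, a drift lemma gives a tail bound valid at every time. Details are in Appendix A.

### B. Extending to All Networks

On a path, $h$ is of order $1/n$, so for $\delta<1$ Theorem 1 gives only about $n^{1/\delta}$. In this range the mean pull $xG(x)$ of an edge can vanish as its disagreement $x$ grows. Nevertheless, the power of $n$ does not deteriorate.

**Theorem 2.** *Assume (A1) with $\delta\le1$, and (A2). For all $t\ge0$ and $s\ge\log(n/\kappa)$,*
$$\mathbb P\Big(D(t)\ge C\,n\Big(\frac{s^2}\kappa\Big)^{1/\delta}\Big)\le \mathrm e^{-s}.$$
*If $\delta=1$, then also $\frac1T\sum_{t<T}\mathbb ED(t)\le Cn/\kappa$ for all $T\ge1$.*

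Proposition 1(i) follows, since (A1) with $\delta>1$ implies (A1) with $\delta=1$.

The idea is that a tight cluster of opinions moves as one agent. With $N$ clusters, noise supplies energy to their relative positions at a rate of order $N$. Meanwhile, edges of total weight at least $\kappa N/2$ join different clusters and dissipate energy. The difficulty is that clusters keep splitting and merging.

We handle this by measuring the squared distance from the opinion vector to a permutohedron. This distance never increases under averaging. Its gradient defines a clustering, and its response to noise is controlled by the number of clusters. Summing over a sequence of growing permutohedra lets dissipation at one scale pay for noise at a nearby larger scale. Details are in Appendix B.

### C. Attaining the Linear Order: A Ratchet

Let $G$ be as in Proposition 1(iii), with confidence radius $r$. Fix $a\in(2r,8r/3)$ such that $G$ is continuous at all nonnegative dyadic rational multiples of $a$. Only countably many values of $a$ fail this condition. Let the noise equal $a(1-\nu)$ with probability $\nu$, and $-a\nu$ otherwise. We call the first outcome a *kick*.

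On the grid $\{1,\dots,L\}^d$ with $3\mid L$, call an edge *horizontal* if it goes from first coordinate $i$ to $i+1$, and orient it that way. Give it interaction probability
$$p_e=\tfrac14,\ \tfrac12,\ \eta\qquad\text{for } i\equiv1,\ 2,\ 0\pmod 3,\text{ respectively}.$$
Give all other edges probability $\eta$. Any distribution of matchings with these marginals may be used. One exists for $\eta\le1/(8d)$: in each slot, select at most one of the three horizontal classes and the $2(d-1)$ parity classes in the other directions.

Let $\Lambda(t)$ be the mean opinion on the face $i=L$ minus the mean opinion on the face $i=1$, and put
$$\gamma=\frac{a\,\big(G(0)-G(a/2)\big)}{3\,G(0)^2}>0 .$$

**Theorem 3.** *For every $\varepsilon>0$ there are $\eta,\nu>0$ and $L_0,C_0<\infty$, depending only on $G,a,d$ and $\varepsilon$, such that for all $L\ge L_0$ divisible by $3$ and all $T\ge C_0L^2$,*
$$\mathbb E\Big|\frac1T\sum_{t<T}\Lambda(t)-\gamma\nu L\Big|\le\varepsilon\nu L .$$

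Since $D\ge\Lambda$, the choice $\varepsilon=\gamma/2$ gives the lower bound in Proposition 1(iii). For the upper bound, join each pair of grid points by changing one coordinate at a time. An edge lies on at most $L^{d+1}$ of these paths, so $h\ge\eta/(2L)$. Now apply Theorem 1 with $\delta=1$.

Theorem 3 has three further consequences.

- The effect is typical. The time-averaged spread is at least $\gamma\nu L/2$ with probability at least $1-2\varepsilon/\gamma$.
- For $d=1$ and $\varepsilon<\gamma$, the time-averaged expected spread has order exactly $n$, by the last part of Theorem 2.
- A difference of order $L$ develops in time of order $L^2$. Hence the envelope $t^{1/2-\beta}$ of [5] cannot hold for all pairs of agents with constants independent of $n$.

The mechanism is a ratchet, in the general sense surveyed in [13]. In the long run, the pulls $yG(|y|)$ across each cut must average to zero. Large disagreements are discounted in this average, so the disagreements themselves need not average to zero. We compute the imbalance left by a single kick, and then use (1) to show that rare kicks contribute almost additively, uniformly in $L$. Details are in Appendix C.

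## V. Concluding Remarks

Under (A1) and (A2), with the minimum cut bounded below, the worst-case spread of SBC opinions is linear in the number of agents up to logarithmic factors. Expansion reduces it to a power of $\log n$. Bounded effective resistance, which controls linear dynamics, does not prevent polynomial growth.

We do not claim that the logarithmic factors are optimal, and we do not treat one-way influence. Our lower bound uses skewed noise and $G(x)\gtrsim1/x$. It remains open whether linear growth can occur with Gaussian noise, or when $G(x)$ is of exact order $x^{-\alpha}$ with $1<\alpha<2$.

## Appendix

Throughout, $\alpha=2-\delta$.

### A. Proof of Theorem 1

We use the following lemma, which is a standard type of subgeometric drift estimate (compare [14]). It is proved in Appendix D.

**Lemma 1.** *Let $\Psi_t\ge0$ be an adapted process with $\Psi_0=0$. Suppose that, for some $W>0$ and $\epsilon\in(0,1]$,*
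$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\max\{W,\ \Psi_t-\epsilon\sqrt{\Psi_t}\}\quad\text{for all }t.$$
*Then $\mathbb P(\Psi_t\ge w)\le3W/(\epsilon\sqrt w)$ for all $t\ge0$ and $w\ge1$.*

Let $q\ge4$ be an even integer with $2^{q-2}\ge2n$. Let $x$ be the current opinion vector minus its mean, and put
$$F=\sum_ux_u^q,\qquad Q=\sum_ux_u^{q-2},\qquad R=\|x\|_\infty,\qquad R_0=A\Big[\frac qh+\Big(\frac{q^2}h\Big)^{1/\delta}\Big].$$
The constant $A\ge16$ is fixed in Step 3. The constants in Steps 1 and 2 do not depend on it.

*Step 1: noise.* Each coordinate $\zeta$ of the centered noise vector is sub-Gaussian with parameter $\sigma^2$. For real $y$,
$$(|y|+|\zeta|)^{q-2}\le\max\{|y|,q\}^{q-2}\,\mathrm e^{|\zeta|}.$$
Taylor's formula therefore gives $\mathbb E(y+\zeta)^q\le y^q+Cq^2(y^{q-2}+q^{q-2})$. Averaging does not increase $Q$. So the noise added after averaging raises the expectation of $F$ by at most
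$$Cq^2\big(Q+nq^{q-2}\big). \tag{3}$$

*Step 2: averaging.* Suppose $R\ge R_0$, and let $\Delta=R/q$. For $e=(u,v)$ put
$$y_e=|\nabla_ex|,\qquad m_e=\max\{|x_u|,|x_v|\},\qquad \omega_e=p_em_e^{q-2}\,\mathbf 1\{m_e>R/2\}.$$
Since $\sum_{e\ni u}p_e\le1$, we have $\sum_e\omega_e\le Q$.

To estimate the effect of averaging across $e$, we may assume by symmetry that $x_u=m_e$. Then $F$ decreases by
$$\int_{x_v}^{x_u}q(q-1)w^{q-2}\min\{x_u-w,\ w-x_v\}\,dw .$$
Restrict the integral to $x_u-w\le\min\{y_e/2,\ m_e/q\}$, where $q(q-1)w^{q-2}\ge q^2m_e^{q-2}/\mathrm e$. It follows that the expected decrease of $F$ is at least
$$cq^2\sum_e\omega_e\,G_e(y_e)\min\{y_e,\Delta\}^2. \tag{4}$$

Let $H(w)=\operatorname{sgn}(w)\big(w^{q-2}-(R/2)^{q-2}\big)_+$. For $\ell>0$, let $S$ be either $\{u:H(x_u)>\ell\}$ or $\{u:H(x_u)<-\ell\}$. Since $x$ sums to zero, $|S|R/2\le|S^c|R$, and so $p(\partial S)\ge h|S|/2$. Integrating over $\ell$, and using $n(R/2)^{q-2}\le Q/2$, we get
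$$\sum_{e=(u,v)}p_e|H(x_u)-H(x_v)|\ge\frac h2\sum_u|H(x_u)|\ge\frac{hQ}4 .$$
The term of $e$ on the left is at most $2\omega_e\min\{1,y_e/\Delta\}$. Hence $\sum_e\omega_e\min\{y_e,\Delta\}\ge h\Delta Q/8$. Edges with $y_e<h\Delta/16$ contribute at most $h\Delta Q/16$, so
$$\sum_{e:\ y_e\ge h\Delta/16}\omega_e\min\{y_e,\Delta\}\ge\frac{h\Delta Q}{16}. \tag{5}$$

The edges in (5) satisfy $1\le h\Delta/16\le y_e\le2R$. The logarithm of $y^{-\alpha}\min\{y,\Delta\}$ is concave in $\log y$, so its minimum over this range is at an endpoint. By (A1), these edges therefore satisfy
$$G_e(y_e)\min\{y_e,\Delta\}\ge c\min\{(h\Delta)^{1-\alpha},\ \Delta R^{-\alpha}\}.$$
Combined with (5), this shows that (4) is at least
$$cq^2Q\min\Big\{\Big(\frac{hR}q\Big)^\delta,\ \frac{hR^\delta}{q^2}\Big\}\ge cA^\delta q^2Q. \tag{6}$$

*Step 3: the tail bound.* Let $\Psi=F/R_0^q$. If $R\ge R_0$, then $nq^{q-2}\le n(R/2)^{q-2}\le Q$. For $A$ large, (3) and (6) then show that the drift of $F$ is at most $-Q\le-F^{1-2/q}$. Since $\Psi\ge1$ in this case, the drift of $\Psi$ is at most $-R_0^{-2}\sqrt\Psi$. If $R<R_0$, then (3) shows that the next value of $\Psi$ has expectation at most $2n$, again for $A$ large.

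Fix such an $A$, depending only on $b,\delta,\sigma$. Lemma 1 gives
$$\mathbb P\big(D(t)\ge2\mathrm e^2R_0\big)\le\mathbb P(\Psi_t\ge \mathrm e^{2q})\le6nR_0^2\,\mathrm e^{-q}\le C(qn/h)^{4/\delta}\mathrm e^{-q}.$$
Take $q$ to be the least even integer above $C's$, with $C'$ a large constant. Since $s\ge\log(n/h)\ge\log2$, this $q$ is admissible and the last bound is at most $\mathrm e^{-s}$. ∎

### B. Proof of Theorem 2

For $U\subseteq\mathcal V$ and $\lambda>0$, let $K_\lambda(U)$ be the set of $y\in\mathbb R^U$ of the form
$$y_u=\mu+\lambda\sum_{v\in U}\theta_{uv},\qquad \mu\in\mathbb R,\quad \theta_{uv}=-\theta_{vu}\in[-1,1]. \tag{7}$$
This is a regular permutohedron plus the constant vectors. It is closed, convex and invariant under permutations, and $K_\lambda(U)+K_{\lambda'}(U)=K_{\lambda+\lambda'}(U)$. Moreover,
$$\operatorname{osc}y\le\lambda|U|\ \Longrightarrow\ y\in K_\lambda(U)\ \Longrightarrow\ \operatorname{osc}y\le2\lambda|U|. \tag{8}$$
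For the first implication, take $\theta_{uv}=(y_u-y_v)/(\lambda|U|)$. The second is immediate from (7).

Let $z^\lambda(x)$ be $x$ minus its Euclidean projection onto $K_\lambda(\mathcal V)$. Its coordinates sum to zero. We call its level sets *clusters*. They are the clusters of one-dimensional convex clustering [15], [16]. The next lemma is proved in Appendix E.

**Lemma 2.** *Let $z=z^\lambda(x)$ and $\Delta>0$.*

*(a) If $\|\xi\|_\infty\le\Delta$, then $z^{\lambda+\Delta}(x+\xi)$ is constant on each cluster of $z$.*

*(b) If $u$ and $v$ lie in different clusters of $z^{\lambda+\Delta}(x)$, then*
$$|z_u-z_v|\ge\Delta\qquad\text{and}\qquad|x_u-x_v|\le(1+2\lambda/\Delta)\,|z_u-z_v| .$$

Define $A\ge1$ by $bA^\delta=64(2\sigma^2+1)$. For $j\ge1$ let $\lambda_j=A(j^2/\kappa)^{1/\delta}$ and $\Delta_j=\lambda_{j+1}-\lambda_j$. Since $\delta\le1$,
$$\Delta_j\ge\frac{\lambda_{j+1}}{j+1}\ge j+1. \tag{9}$$
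Write $z^j=z^{\lambda_j}$ and $V_j(x)=\|z^j(x)\|^2$. Let $N_j(x)$ be the number of clusters of $z^j(x)$ minus one, and set $N_0=n$. For $j\ge1$, we have $N_j(x)=0$ exactly when $x\in K_{\lambda_j}(\mathcal V)$.

*Step 1: averaging.* Let $P$ be the random averaging matrix applied in state $x$. It is a convex combination of permutation matrices, so it maps $K_{\lambda_j}(\mathcal V)$ into itself. Hence $V_j(Px)\le\|Pz^j(x)\|^2$, and
$$\mathbb EV_j(Px)\le V_j(x)-\frac12\sum_ep_eG_e(|\nabla_ex|)(\nabla_ez^j)^2 .$$
Suppose $e$ joins two clusters of $z^{j+1}(x)$. Lemma 2(b) and (9) give $|\nabla_ez^j|\ge\Delta_j\ge1$ and $1+|\nabla_ex|\le2(j+1)|\nabla_ez^j|$. Therefore
$$G_e(|\nabla_ex|)(\nabla_ez^j)^2\ge\frac b4\,(j+1)^{-\alpha}\Delta_j^\delta\ge\frac{bA^\delta}{4\kappa}.$$
If there are at least two clusters, each has boundary weight at least $\kappa$. These edges thus have total weight at least $\kappa N_{j+1}(x)/2$, and
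$$\mathbb EV_j(Px)\le V_j(x)-4(2\sigma^2+1)N_{j+1}(x). \tag{10}$$

*Step 2: noise.* We use two standard facts about projection onto a closed convex set. The function $V_j$ has gradient $2z^j$, and
$$\|z^j(x')-z^j(x)\|^2\le\langle z^j(x')-z^j(x),\,x'-x\rangle .$$
Put $w_\ell=z^j(x+\ell\xi)-z^j(x)$ for $\ell\in[0,1]$. Suppose all the $w_\ell$ lie in the range of an orthogonal projection $\Pi$. Then $\|w_\ell\|\le\ell\|\Pi\xi\|$, and so
$$V_j(x+\xi)-V_j(x)-2\langle z^j(x),\xi\rangle=2\int_0^1\langle w_\ell,\xi\rangle\,d\ell\le\|\Pi\xi\|^2 .$$

We may always take $\Pi$ to be the identity. If $j\ge2$ and $\|\xi\|_\infty\le j$, then Lemma 2(a) and (9) allow a better choice: the projection onto the zero-sum vectors that are constant on the clusters of $z^{j-1}(x)$. This projection has rank $N_{j-1}(x)$ and does not depend on $\xi$.

By (A2), $\mathbb P(\|\xi\|_\infty>j)\le2n\mathrm e^{-cj^2}$ and $\mathbb E\|\xi\|^4\le Cn^2$. Using Cauchy–Schwarz on the exceptional event, we obtain, for all $j\ge1$,
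$$\mathbb EV_j(x+\xi)\le V_j(x)+\sigma^2N_{j-1}(x)+Cn^2\mathrm e^{-cj^2}. \tag{11}$$
Next apply Lemma 2(a) at $x+\xi$ with perturbation $-\xi$. It gives $N_{j+1}(x+\xi)\ge N_{j+2}(x)$ whenever $\|\xi\|_\infty\le j$. Thus
$$\mathbb EN_{j+1}(x+\xi)\ge N_{j+2}(x)-2n^2\mathrm e^{-cj^2}. \tag{12}$$

*Step 3: summing over scales.* Let $\hat X(t)=X(t+1)-\xi(t)$ be the state just after averaging. It starts at $0$, and one step takes $x$ to $x'=P(x+\xi)$. By (10)–(12),
$$\mathbb EV_j(x')\le V_j(x)+\sigma^2N_{j-1}(x)-4(2\sigma^2+1)N_{j+2}(x)+Cn^2\mathrm e^{-cj^2}.$$
Let $\Psi=\sum_{j\ge1}2^jV_j$, which has finitely many nonzero terms at each $x$. Summing and shifting indices gives
$$\mathbb E\Psi(x')\le\Psi(x)-\sum_{j\ge1}2^jN_j(x)+Cn^2. \tag{13}$$

If $\Psi(x)>0$, let $J$ be the largest index with $N_J(x)>0$. Then $\operatorname{osc}x\le2n\lambda_{J+1}$ by (8), so
$$\Psi(x)\le2^{J+1}n(2n\lambda_{J+1})^2\le Cn^3\kappa^{-2/\delta}4^J .$$
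The sum in (13) is therefore at least $2^J\ge2\epsilon\sqrt{\Psi(x)}$, where $\epsilon=cn^{-3/2}\kappa^{1/\delta}\le1$. Distinguishing whether or not $\epsilon\sqrt\Psi$ exceeds the last term of (13), we see that Lemma 1 applies with $W=Cn^4/\epsilon^2$.

If $\operatorname{osc}x\ge2n\lambda_j+2$, then (8) gives $V_j(x)\ge1$, and hence $\Psi(x)\ge2^j$. Adding back the last noise vector, we conclude that
$$\mathbb P\big(D(t+1)\ge2n\lambda_j+2+2j\big)\le C(n/\kappa)^C2^{-j/2}+2n\mathrm e^{-cj^2}.$$
The choice $j=\lceil C's\rceil$, with $C'$ large, proves the tail bound.

Finally, let $\delta=1$. Then $y\le1+(2/b)G_e(y)y^2$ for all $y\ge0$. Every level between the smallest and largest opinion defines a cut, so
$$\kappa\operatorname{osc}x\le\sum_ep_e|\nabla_ex|\le\frac n2+\frac4b\mathcal D(x).$$
The bound on the time average now follows from (1). ∎

### C. Proof of Theorem 3

Here $n=L^d$, and $C$ depends only on $G,a,d$ unless subscripts indicate more. It suffices to prove the theorem with $C\varepsilon$ in place of $\varepsilon$. Define the odd functions
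$$\phi(y)=yG(|y|),\qquad\chi(y)=y-\phi(y)/G(0).$$
Let $\Phi(x)$ and $\Xi(x)$ be the sums of $\phi(\nabla_ex)$ and $\chi(\nabla_ex)$ over horizontal edges. Telescoping along horizontal lines gives
$$\frac nL\,\Lambda(t)=\frac{\Phi(X(t))}{G(0)}+\Xi(X(t)). \tag{14}$$
Since $|\chi(y)|\le|y|\,\mathbf 1\{|y|>r\}$ and $G(x)\ge b/(1+x)$,
$$|\chi(\nabla_ex)|\le\frac C\eta\,\mathcal D_e(x). \tag{15}$$
For the present noise, the right side of (1) is at most $a^2\nu nT$.

Let $Z^u$ be the dynamics without noise, started with opinion $a$ at $u$ and $0$ elsewhere. For an integer $m\ge1$ put
$$\mathsf A_u=\sum_{i<m}\Xi(Z^u(i)),\qquad\mathsf B_u=\sum_{i<m}\mathcal D(Z^u(i)).$$
The following lemma is proved in Appendix F.

**Lemma 3.** *For every $\varepsilon>0$ there are $\eta\in(0,1/(8d)]$, $m$ and $L_0$ such that, for all $L\ge L_0$ divisible by $3$,*
$$\Big|\frac1n\sum_u\mathbb E\mathsf A_u-\gamma\Big|\le\varepsilon\qquad\text{and}\qquad\mathbb E\mathsf B_u\ge a^2-\varepsilon\eta\quad\text{for all }u .$$

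Fix these values of $\eta,m,L_0$.

*Step 1: the pulls average to zero.* Let $\psi_u\in[0,L/\eta]$ depend only on the first coordinate of $u$, with $\nabla_e\psi=1/p_e$ on horizontal edges. Averaging across a horizontal edge changes $\langle\psi,X\rangle$ by $-\nabla_eX/(2p_e)$. Averaging across any other edge leaves it unchanged. Hence
$$\langle\psi,X(T)\rangle=-\frac12\sum_{t<T}\Phi(X(t))+M_T+\sum_{t<T}\langle\psi,\xi(t)\rangle,$$
where $M$ is a martingale. By Cauchy–Schwarz, its increment in slot $t$ has conditional variance at most $n\eta^{-2}\mathcal D(X(t))$. By (1), the left side and the last two terms each have second moment at most $(aLn/\eta)^2T$. Therefore
$$\mathbb E\Big|\sum_{t<T}\Phi(X(t))\Big|\le\frac{6aLn\sqrt T}\eta. \tag{16}$$

*Step 2: most kicks evolve as if alone.* Decide acceptances by comparing $G$ with independent uniform variables, one for each edge and slot. For each $(u,t)$, let $Z^{u,t}$ be a copy of $Z^u$ driven by the matchings and uniforms of slots $t+1,t+2,\dots$. Let $\mathsf A_{u,t}$ and $\mathsf B_{u,t}$ be the corresponding sums. They are bounded by $C_m$ and are independent of the noise.

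The *box* of $(u,t)$ consists of the pairs $(e,t+1+i)$ with $0\le i<m$ and both ends of $e$ within graph distance $m$ of $u$. It contains every pair that contributes to $\mathsf A_{u,t}$ or $\mathsf B_{u,t}$. Given $\rho>0$, call a kick at $(u,t)$ with $t<T$ *good* if:

1. $t<T-m$;
2. no other kick occurs within distance $2m$ of $u$ and within $m$ slots of $t$;
3. $|\nabla_eX(t+1+i)-\nabla_eZ^{u,t}(i)|\le\rho$ throughout its box.

By condition 2, the boxes of good kicks are disjoint.

For $i<m$, the gradients of $Z^{u,t}(i)$ lie in the finite set $a2^{-m}\mathbb Z\cap[-a,a]$. Let $\omega(\rho)$ be the largest change in any of $G(|y|)$, $\chi(y)$ and $y^2G(|y|)$ when $y$ moves by at most $\rho$ from a point of this set. By the choice of $a$, $\omega(\rho)\to0$ as $\rho\to0$. We claim that
$$\mathbb E\,\#\{\text{kicks that are not good}\}\le\nu nT\Big(\frac mT+C_{m,\rho,\eta}\,\nu+C_m\,\omega(\rho)\Big). \tag{17}$$

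Failures of conditions 1 and 2 contribute at most $\nu nT(m/T+C_m\nu)$.

Next consider pairs $(u,t)$ for which $X(t)$ has oscillation greater than $\rho$ on the ball of radius $2m+1$ about $u$. Some edge of this ball then has disagreement above $\rho/(4m+2)$, so its dissipation is at least a positive constant $c_{m,\rho,\eta}$. By (1), the expected number of such pairs is at most $C_{m,\rho,\eta}\,\nu nT$. Each carries a kick with probability $\nu$, independently of $X(t)$.

For any remaining kick, $X(t+1)-Z^{u,t}(0)$ has oscillation at most $\rho$ on the ball of radius $2m$. Suppose that $X(t+1+i)-Z^{u,t}(i)$ has oscillation at most $\rho$ on the ball of radius $2m-i$, where $i<m$. Then, given the past and all the noise, the two processes make different decisions on any one edge of this ball with probability at most $\omega(\rho)$. If all these decisions agree, the same oscillation bound holds at step $i+1$ on the ball of radius $2m-i-1$. So condition 3 fails with probability at most $C_m\omega(\rho)$. This proves (17).

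*Step 3: good kicks account for almost all the energy.* Let $\Sigma_{\mathsf A}$ and $\Sigma_{\mathsf B}$ be the sums of $\mathsf A_{u,t}$ and $\mathsf B_{u,t}$ over all kicks with $t<T$. Let $S_{\mathsf B}$ be the sum of $\mathcal D_e(X(t))$ over the pairs $(e,t)$ in good boxes. Let $S_{\mathsf A}$ be the sum of $\chi(\nabla_eX(t))$ over those pairs with $e$ horizontal.

To the differences $S_{\mathsf A}-\Sigma_{\mathsf A}$ and $S_{\mathsf B}-\Sigma_{\mathsf B}$, a good kick contributes at most $C_m\omega(\rho)$ in absolute value, and any other kick at most $C_m$. Choose $\rho$ small, and then $\nu$ small, both independently of $L$. By (17), for all $T$ above a constant,
$$\mathbb E|S_{\mathsf A}-\Sigma_{\mathsf A}|+\mathbb E|S_{\mathsf B}-\Sigma_{\mathsf B}|\le\varepsilon\eta\,\nu nT. \tag{18}$$

Lemma 3 now gives $\mathbb ES_{\mathsf B}\ge(a^2-2\varepsilon\eta)\nu nT$. By (1), the expected dissipation outside the good boxes is at most $2\varepsilon\eta\,\nu nT$. Then (15) yields
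$$\mathbb E\Big|\sum_{t<T}\Xi(X(t))-S_{\mathsf A}\Big|\le C\varepsilon\,\nu nT. \tag{19}$$

By Lemma 3 again, $|\mathbb E\Sigma_{\mathsf A}-\gamma\nu nT|\le\varepsilon\nu nT$. The kicks of one slot contribute at most $C_mn$ to $|\Sigma_{\mathsf A}|$, and slots more than $m$ apart contribute independently. So $\operatorname{Var}\Sigma_{\mathsf A}\le C_mn^2T$. Combining these facts with (14), (16), (18) and (19),
$$\mathbb E\Big|\frac1{LT}\sum_{t<T}\Lambda(t)-\gamma\nu\Big|\le C\varepsilon\nu+\frac{C_m}{\sqrt T}+\frac{CL}{\eta\sqrt T}.$$
For $T\ge C_0L^2$ with $C_0$ large, the last two terms total at most $\varepsilon\nu$. ∎

### D. Proof of Lemma 1

Call a time $\tau$ *low* if $\Psi_\tau-\epsilon\sqrt{\Psi_\tau}\le W$. Time $0$ is low. The functions $g_k(y)=(\sqrt y+\epsilon k/2)^2$ are increasing and concave. Whenever $y-\epsilon\sqrt y>0$, they satisfy
$$g_{k+1}(y-\epsilon\sqrt y)\le g_k(y).$$
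Let $E_{\tau,k}$ be the event that $\tau$ is low and $\tau+1,\dots,\tau+k$ are not. Jensen's inequality and induction on $k$ give
$$\mathbb E\big[g_k(\Psi_{\tau+k+1});\,E_{\tau,k}\big]\le W .$$
Decompose according to the last low time before $t$ and apply Markov's inequality:
$$\mathbb P(\Psi_t\ge w)\le\sum_{k\ge0}\frac W{(\sqrt w+\epsilon k/2)^2}\le\frac Ww+\frac{2W}{\epsilon\sqrt w}\le\frac{3W}{\epsilon\sqrt w}.\qquad∎$$

### E. Proof of Lemma 2

The projection $x-z$ maximizes $\langle z,\cdot\rangle$ over $K_\lambda(\mathcal V)$. Hence, in any representation (7) of $x-z$,
$$\theta_{uv}=1\quad\text{whenever }z_u>z_v. \tag{20}$$
The next two claims are forms of the known characterization of clusters in convex clustering [16].

**Claim 1.** *If $z_v\le z_u$ and $I=\{w:z_v\le z_w\le z_u\}$, then $(x-z)|_I\in K_\lambda(I)$.*

*Proof.* For $w\in I$ and $w'\notin I$, (20) shows that $\theta_{ww'}$ depends only on $w'$. These terms can be absorbed into $\mu$. ∎

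**Claim 2.** *If $x|_U\in K_\lambda(U)$, then $z^\lambda(x)$ is constant on $U$.*

*Proof.* Suppose not. Let $S$ be the subset of $U$ on which $z$ is largest, and let $S'=U\setminus S$. Let $\Gamma(y)$ be the mean of $y$ on $S$ minus its mean on $S'$. A vector of the form (7) on $U$ satisfies
$$\Gamma(y)=\lambda\Big(\frac1{|S|}+\frac1{|S'|}\Big)\sum_{u\in S,\ v\in S'}\theta_{uv}\le\lambda|U|,$$
with equality if all these $\theta_{uv}$ equal $1$. In particular, $\Gamma(x)\le\lambda|U|$.

Now use the representation of $x-z$ on $\mathcal V$. By (20), the terms within $U$ contribute exactly $\lambda|U|$ to $\Gamma(x-z)$. For $u\in S$, $v\in S'$ and $w\notin U$, either $z_w<z_u$ or $z_w>z_v$. In both cases (20) gives $\theta_{uw}\ge\theta_{vw}$, so the other terms contribute a nonnegative amount. Thus $\Gamma(x)\ge\Gamma(z)+\lambda|U|>\lambda|U|$, a contradiction. ∎

To prove (a), let $U$ be a cluster of $z$ with $|U|\ge2$. Claim 1 gives $x|_U\in K_\lambda(U)$, and (8) gives $\xi|_U\in K_\Delta(U)$. So $(x+\xi)|_U\in K_{\lambda+\Delta}(U)$, and Claim 2 applies.

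To prove (b), assume $z_u\ge z_v$ and take $I$ as in Claim 1. If $z_u-z_v\le\Delta|I|$, then $z|_I\in K_\Delta(I)$ by (8), and so $x|_I\in K_{\lambda+\Delta}(I)$. Claim 2 would then put $u$ and $v$ in the same cluster of $z^{\lambda+\Delta}(x)$. Hence $z_u-z_v>\Delta|I|\ge\Delta$. Finally, Claim 1 and (8) give
$$|x_u-x_v|\le z_u-z_v+2\lambda|I|\le(1+2\lambda/\Delta)(z_u-z_v).\qquad∎$$

### F. Proof of Lemma 3

Without noise, the opinions stay nonnegative, their sum stays $a$, and their maximum does not increase. Let $\tau$ be the first time the maximum is at most $r$. We have $\Xi=0$ from time $\tau$ on, and $|\Xi|\le2a$ at all times.

The edges of probability $\frac14$ and $\frac12$ divide the grid into horizontal *triples*. Before time $\tau$, the maximum exceeds $r>3a/8$, while some agent in the same triple has opinion at most $a/3$. One edge of that triple therefore has disagreement at least $a/48$, so $\mathcal D\ge\frac18G(a)(a/48)^2$. The total expected dissipation is at most $a^2$. Thus
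$$\mathbb E\tau\le C \tag{21}$$
from any nonnegative state with sum $a$, uniformly in $L$ and $\eta$. The same bound holds if the edges of probability $\eta$ are never used.

*An isolated triple.* First ignore the edges of probability $\eta$ in the dynamics, while still counting the horizontal ones in $\Xi$. Consider a triple that touches neither of the faces $i=1$ and $i=L$. If its opinions are $(x_1,x_2,x_3)$ and all other opinions are $0$, then
$$\Xi=\chi(x_1)+\chi(x_2-x_1)+\chi(x_3-x_2)-\chi(x_3).$$
In units of $a$, the successive distinct states follow one of two routes:
$$(1,0,0)\text{ or }(0,1,0)\to(\tfrac12,\tfrac12,0)\to(\tfrac12,\tfrac14,\tfrac14)\to(\tfrac38,\tfrac38,\tfrac14),$$
$$(0,0,1)\text{ or }(0,1,0)\to(0,\tfrac12,\tfrac12)\to(\tfrac14,\tfrac14,\tfrac12)\to(\tfrac14,\tfrac38,\tfrac38).$$
From $(0,1,0)$, the first route has probability $\frac13$. The last state on each route is reached at time $\tau$. Since $\chi$ is odd and vanishes on $[-r,r]$, only two states contribute.

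- At $(\frac12,\frac14,\frac14)$ we have $\Xi=\chi(a/2)$, and the mean holding time is $4/G(0)$.
- At $(\frac14,\frac14,\frac12)$ we have $\Xi=-\chi(a/2)$, and the mean holding time is $2/G(0)$.

Summed over the three starting positions, the expected total of $\Xi$ over all times is
$$\Big(\frac43\cdot4-\frac53\cdot2\Big)\frac{\chi(a/2)}{G(0)}=3\gamma .$$

*The three errors.* Couple the true and the isolated dynamics. They agree until an edge of probability $\eta$ touching the triple is matched. There are at most $6d$ such edges, so by (21) this happens before $\tau$ with probability at most $C\eta$. Afterwards, each process accumulates an expected total of $|\Xi|$ at most $C$, by (21) again. Truncating the time sum at $m$ costs at most $C\,\mathbb P(\tau>m)\le C/m$. The excluded triples contain a fraction at most $6/L$ of the agents. Altogether,
$$\Big|\frac1n\sum_u\mathbb E\mathsf A_u-\gamma\Big|\le C\Big(\eta+\frac1m+\frac1L\Big).$$
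Fix $\eta\le1/(8d)$ with $C\eta\le\varepsilon/2$. The first assertion then holds for all large $m$ and $L$.

*The dissipation.* The energy balance without noise gives
$$\mathbb E\mathsf B_u=a^2-\mathbb E\|Z^u(m)\|^2\ge a^2-a\,\mathbb E\max Z^u(m).$$
Let $\varepsilon'=\varepsilon\eta/(2a)$ and $k=\lceil2a/\varepsilon'\rceil$, and suppose $L\ge k$. If the maximum exceeds $\varepsilon'$, take $k$ consecutive agents on a horizontal line, including a maximizer. One of them has opinion at most $a/k\le\varepsilon'/2$. So some edge has disagreement at least $\varepsilon'/(2k)$, and $\mathcal D\ge c'$ for a constant $c'>0$ that does not depend on $L$ or $m$.

Since the maximum does not increase, it follows that $\mathbb P(\max Z^u(m)>\varepsilon')\le a^2/(c'm)$. For large $m$ this gives $\mathbb E\max Z^u(m)\le2\varepsilon'$, which proves the second assertion. ∎
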